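# Decentralized Accelerated Methods for Convex Sums with Randomly Placed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of smooth convex functions stored at the nodes of a network. The known optimal methods use about $\sqrt{\chi\kappa}$ communication rounds, where $\chi$ and $\kappa$ are the condition numbers of the network and of the problem. We show that this product can be avoided for every collection of functions and almost every assignment of them to the nodes. In particular, it can be avoided for the empirical risk of an i.i.d. sample. For any fixed $\delta>0$, our method needs $\tilde O(\chi^{1/2}+\chi^{1/4+\delta}\sqrt\kappa)$ rounds on an arbitrary network and $\tilde O(\chi^{1/2}+\chi^{\delta}\sqrt\kappa)$ rounds on a square grid. The number of gradient calls per node remains $\tilde O(\sqrt\kappa)$, and the functions need not be similar to each other. A lower bound shows that the number of rounds is nearly optimal on every connected graph.

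## 1 Introduction

Our subject is the problem
$$
\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}
$$
where each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The starting point $x^0$ is within distance $R$ of a solution $x^*$. We call $x$ an $\varepsilon$-solution if $f(x)-f(x^*)\le\varepsilon$.

The functions are stored on a connected graph $G$ with $m\ge2$ nodes. Each node has $l$ *slots*, so $N=ml$, and slot $i$ holds $f_i$. In one round a node may send one vector to each neighbor. The usual decentralized problem is the case $l=1$. Let $d$ be the diameter of $G$, and let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of its Laplacian. Then $d=O(\sqrt\chi\ln m)$ [Chung et al., 1994].

Dvinskikh and Gasnikov [2019] solve (1) in $\tilde O(\sqrt{\chi\kappa})$ rounds with $\tilde O(\sqrt\kappa)$ local gradients per node; see also [Gorbunov et al., 2019]. Their bounds on the number of rounds for the other three standard classes have the same form, with $\kappa$ replaced by $LR^2/\varepsilon$, $M^2/(\mu\varepsilon)$ or $M^2R^2/\varepsilon^2$. Here $M$ is a Lipschitz constant. Later work removed logarithms [Kovalev et al., 2020], reached $\tilde O(l+\sqrt{l\kappa})$ calls to individual terms per node [Hendrikx et al., 2021; Li et al., 2022], and improved the dependence on gradient noise [Kluger et al., 2026; Sun and Yuan, 2026]. All these results keep the factor $\sqrt\chi$, in agreement with the lower bounds of Arjevani and Shamir [2015] and Scaman et al. [2017, 2018].

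The motivating example of Dvinskikh and Gasnikov is $f_i=f(\cdot,\xi^i)$ with independent, identically distributed $\xi^i$, and they describe their round bounds as unimprovable. However, the lower bounds that produce $\sqrt\chi$ put two complementary groups of functions at opposite ends of the network. An i.i.d. sample is almost never arranged in this way.

We say that the data are **randomly placed** if $f_i=\varphi_{\pi(i)}$, where $\varphi_1,\dots,\varphi_N$ is an arbitrary fixed list and $\pi$ is a uniformly random permutation. The placement is drawn once, and the data never move. An i.i.d. sample is covered by conditioning on the unordered sample.

Randomness of the data has mostly been used to reduce the factor $\sqrt\kappa$. Statistical preconditioning replaces $L$ by a bound on the differences between local Hessians [Shamir et al., 2014; Hendrikx et al., 2020; Tian et al., 2022]. For $l=1$ this bound is in general of order $L$. With a central server, Lee et al. [2017] obtain $\tilde O(1+\sqrt{\kappa/l})$ rounds by storing extra samples, provided $\kappa$ is not too large, and prove a matching lower bound. Shamir [2016] avoids the extra samples for least squares. Jin et al. [2025] show that one small sample can be reused in all outer iterations of a variance-reduced method.

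The papers of Lee et al. and Jin et al. are the closest to ours. Simulating the server on $G$ turns their bounds into $\tilde O(d(1+\sqrt{\kappa/l}))$, which is again a product. A weaker dependence on the network is known for the statistical error and for the noise terms of gradient descent [Richards and Rebeschini, 2019; Takezawa et al., 2026]. Our goal is to solve (1) itself, to arbitrary accuracy.

### 1.1 Contribution

Let $B(v,r)$ be the set of nodes within distance $r$ of $v$, and put
$$
\gamma=\min_{v}\ \max_{r=0,\dots,d}\ \frac{(r+1)^2}{|B(v,r)|}.\tag{2}
$$
We have $1\le\gamma\le d+1$. For the upper bound, take $v$ to be an end of a shortest path of length $d$.

- For randomly placed data and any fixed integer $k\ge1$, we solve (1) with high probability in
$$
\tilde O\Big(d+d^{1/k}\sqrt{\gamma\kappa/l}\Big)\tag{3}
$$
rounds, with $\tilde O(l+\sqrt{l\kappa})$ gradient calls per node. There is no restriction on $\kappa$ or $\varepsilon$. Up to the factor $d^{1/k}$, the multiplier $\chi^{1/2}$ of $\sqrt\kappa$ falls to at most $\chi^{1/4}$ on every graph, and to a constant on a square grid. On the exceptional placements the method keeps the earlier guarantee, up to logarithms.

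- The bound (3) extends to the other three classes. In the two non-smooth classes, our count of local operations refers to a proximal oracle.

- On every connected graph, zero-respecting methods that succeed with high probability need $\tilde\Omega(d+\sqrt{\gamma\kappa/l})$ rounds, even for i.i.d. quadratic functions.

Throughout, $\beta$ is the allowed failure probability. The symbol $\tilde O$ hides a constant and a power of the logarithm of $n$, $N$, $\kappa$, $1/\beta$ and $LR^2/\varepsilon$, both depending on $k$.

The idea is that the functions near a root node form a random subsample of all the functions, so they can do most of the work. We arrange for the subproblem they solve to be *again a sum of randomly placed functions*. The construction can then be repeated in smaller and smaller balls.

### 1.2 Paper organization

Section 2 collects three tools. Section 3 reduces a randomly placed sum to shorter randomly placed sums, and Section 4 runs this reduction on a network. Section 5 proves the lower bound. Section 6 gives the results for all four classes, and Section 7 discusses what remains open.

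## 2 Stochastic convex optimization

All norms are Euclidean. A convex $L_g$-smooth function $g$ satisfies
$$
\|\nabla g(x)-\nabla g(u)\|^2\le 2L_g\big(g(x)-g(u)-\langle\nabla g(u),x-u\rangle\big).\tag{4}
$$
In particular, if $g$ has a minimizer, then $\sqrt{g-\min g}$ is $\sqrt{L_g/2}$-Lipschitz.

Suppose that $g$ is also $\alpha^2L_g$-strongly convex, where $0<\alpha\le1$, and let $x^*$ be its minimizer. Nesterov's method with errors $e^j$ starts from $z^0=x^0$ and sets
$$
y^j=\frac{x^j+\alpha z^j}{1+\alpha},\qquad x^{j+1}=y^j-\frac{\nabla g(y^j)}{L_g}+e^j,\qquad z^{j+1}=x^j+\frac{x^{j+1}-x^j}{\alpha}.\tag{5}
$$

**Lemma 1.** Let $\|x^0-x^*\|\le R$, $Z\ge\max\{1000,1/\alpha\}$, and $\|e^j\|\le Z^{-4}R$ for all $j$. Put $K=\lceil6\alpha^{-1}\ln Z\rceil$. Then $\|x^K-x^*\|\le R/Z$, and $\|y^j-x^*\|\le2ZR$ for all $j$.

*Proof.* Let $E_j=g(x^j)-g(x^*)+\frac{\alpha^2L_g}2\|z^j-x^*\|^2$. The standard potential inequality states that a step with $e^j=0$, from any pair $(x^j,z^j)$, gives $E_{j+1}\le(1-\alpha)E_j$; see [Bansal and Gupta, 2019].

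The error changes the square root of each of the two terms of $E_{j+1}$ by at most $\sqrt{L_g/2}\,\|e^j\|$. Hence
$$
\sqrt{E_{j+1}}\le(1-\alpha/2)\sqrt{E_j}+\sqrt{L_g}\,\|e^j\|.
$$
Since $E_0\le L_gR^2$, both $x^j$ and $z^j$, and therefore $y^j$, lie within
$$
\frac{\sqrt2}{\alpha}\sqrt{E_j/L_g}\le\sqrt2\,Z\big(e^{-\alpha j/2}+2Z^{-3}\big)R
$$
of $x^*$. Both claims follow. ∎

We will apply (5) to the Moreau envelope of $f$, as in the accelerated proximal point method and Catalyst [Lin et al., 2015]. For $\lambda>0$ put
$$
p_y(x)=f(x)+\tfrac\lambda2\|x-y\|^2,\qquad u(y)=\arg\min_x p_y(x),\qquad g(y)=\min_xp_y(x).
$$
The envelope $g$ is $\lambda$-smooth and $\frac{\lambda\mu}{\lambda+\mu}$-strongly convex, and it has the same minimizer as $f$. Moreover, $y-\nabla g(y)/\lambda=u(y)$. Consequently $\|y-u(y)\|\le\|y-x^*\|$.

The second tool approximates $u(y)$ using a subsample. The corrected objective below is of the type used by Shamir et al. [2014]. We analyze it by the replace-one stability argument of Bousquet and Elisseeff [2002], which Wang et al. [2017] applied to proximal steps.

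**Lemma 2.** Let $f$ be the average of convex $L$-smooth functions $\varphi_1,\dots,\varphi_s$. Fix $y,a\in\mathbb R^n$ and an integer $b\ge1$. Put $\lambda=100L/b$, $\Delta=p_y-\min p_y$, and
$$
h_i(x)=\varphi_i(x)+\langle\nabla f(a)-\nabla\varphi_i(a),x\rangle+\tfrac\lambda2\|x-y\|^2.
$$
Let $i_1,\dots,i_b$ be independent and uniform on $\{1,\dots,s\}$, and let $\hat x$ minimize $H=\frac1b\sum_{c=1}^bh_{i_c}$. Then $\mathbb E\Delta(\hat x)\le\Delta(a)/8$.

*Proof.* Replace $i_1$ by an independent copy $i'$, and call the resulting objective and minimizer $H'$ and $\hat x'$. Put $\psi=h_{i'}-h_{i_1}$, so that $H'=H+\psi/b$.

The average of all the $h_i$ is $p_y$. Therefore $\mathbb Eh_{i'}(\hat x)=\mathbb Ep_y(\hat x)$. By symmetry,
$$
\mathbb Eh_{i_1}(\hat x)=\mathbb EH(\hat x)\le\mathbb EH(u(y))=\min p_y.
$$
Exchanging $i_1$ and $i'$ shows that $\mathbb E\psi(\hat x')=-\mathbb E\psi(\hat x)$. Thus
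$$
2\,\mathbb E\Delta(\hat x)\le\mathbb E[\psi(\hat x)-\psi(\hat x')].\tag{6}
$$

Let $A=\|\nabla\psi(\hat x)\|$. Since $H'$ is $\lambda$-strongly convex, $\|\hat x-\hat x'\|\le A/(\lambda b)=A/(100L)$. Up to a linear term, $\psi$ is a difference of two convex $L$-smooth functions. Hence
$$
\psi(\hat x)-\psi(\hat x')\le A\|\hat x-\hat x'\|+\tfrac L2\|\hat x-\hat x'\|^2\le\frac{1.005\,A^2}{100L}.\tag{7}
$$

Write $D_i(x)=\nabla\varphi_i(x)-\nabla\varphi_i(a)$, so that $\nabla\psi=D_{i'}-D_{i_1}$. Since $\|D_{i_1}(\hat x)-D_{i_1}(\hat x')\|\le A/100$, we get
$$
0.99A\le\|D_{i'}(\hat x)\|+\|D_{i_1}(\hat x')\|.
$$
The two terms on the right have the same distribution.

Averaging (4) over $i$ gives $\frac1s\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(u(y))\|^2\le2L\Delta(x)$ for every $x$. As $i'$ is independent of $\hat x$, it follows that
$$
\mathbb E\|D_{i'}(\hat x)\|^2\le4L\big(\mathbb E\Delta(\hat x)+\Delta(a)\big),\qquad
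\mathbb EA^2\le17L\big(\mathbb E\Delta(\hat x)+\Delta(a)\big).
$$
Together with (6) and (7), this gives $\mathbb E\Delta(\hat x)\le\frac19(\mathbb E\Delta(\hat x)+\Delta(a))$, which is the claim. ∎

Lemma 2 requires $y$ and $a$ to be independent of the subsample, whereas we have only one placement. We remove the dependence by random rounding. This way of reusing randomness goes back to Saks and Zhou [1999]. Jin et al. [2025] use random perturbations for the same purpose in variance reduction.

For $\delta>0$ put $h=\delta/\sqrt n$ and draw $U$ uniformly from $[0,1)$. Let $[x]_\delta$ be the vector with coordinates $h\lfloor x_i/h+U\rfloor$. Then $\|[x]_\delta-x\|\le\delta$, and zero coordinates remain zero. Call $x$ *$e$-safe* if the rounding map is constant on the ball of radius $e$ around $x$. If $x$ is not $e$-safe, then some $x_i/h+U$ is within $e/h$ of an integer. So, for $x$ independent of $U$,
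$$
\mathbb P(x\text{ is not }e\text{-safe})\le 2n^{3/2}e/\delta.\tag{8}
$$

## 3 Primal methods for randomly placed sums

For $Z\ge\max\{1000,n,s,\kappa\}$ we define the following task.

**Task $\mathsf T(s,\kappa,Z)$.** A fixed list of $s$ convex $L$-smooth functions is randomly placed in slots $1,\dots,s$. Its average $f$ is $\mu$-strongly convex, and $L/\mu=\kappa$. We are given $L$, $\mu$, $R$ and a point $x^0$ with $\|x^0-x^*\|\le R$. We must return $x$ such that $\|x-x^*\|\le R/Z$ with probability at least $1-1/Z$. The probability is over the placement and the choices of the method.

An *aggregation* is the computation of one weighted sum $\sum_{i\le s}c_i\nabla f_i(x)$ at one point $x$. Fix $1\le s'\le s$ and put $T=\lceil14\log_2Z\rceil$.

> **Algorithm 1** (for $s'\ge T$).
>
> Set $b=\lfloor s'/T\rfloor$, $\lambda=100L/b$, $\alpha=(1+\lambda/\mu)^{-1/2}$ and $K=\lceil6\alpha^{-1}\ln Z\rceil$. Set $\delta_1=Z^{-4}R$, $\delta_2=Z^{-13}R$ and $z^0=x^0$.
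>
> 1. Draw $J_{t,c}$, for $t\le T$ and $c\le b$, independently and uniformly from $\{1,\dots,s\}$. By a fixed rule, choose a permutation $\sigma$ of $\{1,\dots,s\}$ that maps all drawn values into $\{1,\dots,s'\}$.
> 2. Draw a uniform permutation $\rho$ of $\{1,\dots,s'\}$ and extend it by the identity. Put $I_{t,c}=\rho(\sigma(J_{t,c}))$.
> 3. For $j=0,\dots,K-1$:
>    - Set $y^j=(x^j+\alpha z^j)/(1+\alpha)$ and $a^{j,0}=y^j$.
>    - For $t=1,\dots,T$, put $a=a^{j,t-1}$ and form
>    $$H^{j,t}(x)=\frac1b\sum_{c=1}^b\Big(f_{I_{t,c}}(x)+\langle\nabla f(a)-\nabla f_{I_{t,c}}(a),x\rangle\Big)+\frac\lambda2\|x-y^j\|^2.$$
>    Apply a solver for $\mathsf T(s',Ts',Z^{26})$ to $H^{j,t}$, starting from $a$, with $\mu'=\lambda$, $L'=Ts'\lambda$ and $R'=Z^6R$. Let $a^{j,t}$ be the $\delta_2$-rounding of its answer.
>    - Set $x^{j+1}=[a^{j,T}]_{\delta_1}$ and $z^{j+1}=x^j+(x^{j+1}-x^j)/\alpha$.
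> 4. Return $x^K$.

Every rounding and every call of the solver uses fresh random numbers. The table $I$ is the same for all $j$.

The solver treats $H^{j,t}$ as an average over the first $s'$ slots. If slot $i$ occurs $w$ times in row $t$ of $I$, its function is
$$
\frac{s'w}{b}f_i(x)+\Big\langle\nabla f(a)-\frac1b\sum_{c}\nabla f_{I_{t,c}}(a),\,x\Big\rangle+\frac\lambda2\|x-y^j\|^2.\tag{9}
$$
The common linear term costs one aggregation. Lee et al. [2017] also convert a random partition into a sample with replacement. The extra permutation $\rho$ is what allows us to recurse.

**Lemma 3.** For every $1\le s'\le s$, task $\mathsf T(s,\kappa,Z)$ can be solved with
$$
O\Big((\ln Z)^{5/2}\sqrt{1+\kappa/s'}\Big)
$$
aggregations and at most as many calls of a solver for $\mathsf T(s',Ts',Z^{26})$.

*Proof.* If $s'<T$, apply (5) directly to $f$. By Lemma 1, $O(\sqrt\kappa\ln Z)$ aggregations suffice, and $\kappa\le T\kappa/s'$.

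Otherwise use Algorithm 1. Its parameters satisfy
$$
\frac{s'}{2T}\le b\le\frac{s'}T,\qquad 100\le T\le Z,\qquad \frac1\alpha\le Z,\qquad K\le Z^2,\qquad \frac{L+\lambda}\lambda\le Z.
$$
It makes $KT$ aggregations and $KT$ calls, which is within the stated bound. It remains to prove correctness.

*Step 1: independence.* Let $\pi$ be the placement and put $\tau=\pi\circ\rho\circ\sigma$. Given $(J,\rho)$, the permutation $\tau$ is uniform. Hence $\tau$, $J$ and $\rho$ are mutually independent. We have $f_{I_{t,c}}=\varphi_{\tau(J_{t,c})}$, and the indices $\tau(J_{t,c})$ are independent and uniform.

*Step 2: a reference run.* Using the same random numbers as the algorithm, define outer reference points by (5) with
$$
x^{j+1}=[u(y^j)]_{\delta_1}.
$$
These points depend only on $f$ and on the outer roundings. By Lemma 1 they always satisfy
$$
\|x^K-x^*\|\le R/Z,\qquad \|y^j-u(y^j)\|\le2ZR.\tag{10}
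$$

For each reference point $y^j$, define inner reference points by $a^{j,0}=y^j$ and $a^{j,t}=[\hat x^{j,t}]_{\delta_2}$. Here $\hat x^{j,t}$ is the exact minimizer of $H^{j,t}$. All reference points are functions of $\tau$, $J$ and the rounding variables. Until Step 5, the notation refers to these points.

*Step 3: moments.* Fix $j$, and let $\Delta=p_{y^j}-\min p_{y^j}$. Row $t$ of the indices $\tau(J)$ is independent of $(y^j,a^{j,t-1})$, so Lemma 2 applies. The Lipschitz property of $\sqrt\Delta$ gives $\Delta(a^{j,t})\le2\Delta(\hat x^{j,t})+(L+\lambda)\delta_2^2$. Therefore
$$
\mathbb E\Delta(a^{j,t})\le\tfrac14\mathbb E\Delta(a^{j,t-1})+(L+\lambda)\delta_2^2.
$$
By (10), $\Delta(a^{j,0})\le2(L+\lambda)Z^2R^2$. Strong convexity now yields
$$
\mathbb E\|a^{j,t}-u(y^j)\|^2\le4Z\big(4^{-t}Z^2R^2+\delta_2^2\big).
$$

The functions $H^{j,t}$ and $p_{y^j}$ have the same gradient at $a^{j,t-1}$. Hence $\|a^{j,t-1}-\hat x^{j,t}\|\le Z\|a^{j,t-1}-u(y^j)\|$. Using $4^{-T}\le Z^{-28}$, we obtain
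$$
\mathbb E\|a^{j,T}-u(y^j)\|^2\le Z^{-24}R^2,\qquad \mathbb E\|a^{j,t-1}-\hat x^{j,t}\|^2\le Z^6R^2.\tag{11}
$$

*Step 4: bad events.* Consider the following events.

(a) Some value occurs at least $T$ times in one row of $J$. This has probability at most $sT(b/s)^T\le Z^22^{-T}\le Z^{-12}$.

(b) For a given $j$, either $\|a^{j,T}-u(y^j)\|>Z^{-10}R$, or $u(y^j)$ is not $Z^{-10}R$-safe for its rounding. By (11), Markov's inequality and (8), this has probability at most $2Z^{-4}$.

(c) For given $(j,t)$, either $\|a^{j,t-1}-\hat x^{j,t}\|>R'$, or $\hat x^{j,t}$ is not $Z^{-20}R$-safe for its rounding. In the same way, this has probability at most $2Z^{-5}$.

(d) For given $(j,t)$, neither (a) nor (c) occurs, but the solver, run on the reference input, misses $\hat x^{j,t}$ by more than $R'/Z^{26}=Z^{-20}R$.

To bound (d), condition on $\tau$, $J$ and all rounding variables of the reference run. For $i\le s'$, slot $\rho(i)$ holds $\varphi_{\tau(\sigma^{-1}(i))}$. Its multiplicity in row $t$ is the number of $c$ with $\sigma(J_{t,c})=i$. Thus the list of functions (9), indexed by $i$, is fixed by the conditioning. So is the starting point. The placement $\rho$ of this list is still uniform.

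Outside (a), each function (9) is convex, with smoothness constant at most
$$
2T^2L+\lambda\le100T^2L\le L'.
$$
Their average is $\lambda$-strongly convex. Outside (c), the starting point is within $R'$ of the minimizer. The input is therefore a valid instance of $\mathsf T(s',Ts',Z^{26})$, and (d) has probability at most $Z^{-26}$.

Since $K\le Z^2$ and $KT\le Z^3$, the total probability of all bad events is at most $5Z^{-2}\le1/Z$.

*Step 5: the actual run.* Suppose that no bad event occurs and that the actual run has agreed with the reference run so far. The next call of the solver then receives the reference input. Since (c) and (d) do not occur, its rounded answer is the reference point $a^{j,t}$. At the end of the inner loop, since (b) does not occur, $[a^{j,T}]_{\delta_1}=[u(y^j)]_{\delta_1}$. By induction the two runs coincide, and (10) completes the proof. ∎

## 4 Decentralized distributed optimization

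Choose a root $o$ that attains the minimum in (2), and fix a breadth-first spanning tree from $o$. Number the slots in order of their distance from $o$. The random tables of Algorithm 1 do not depend on the data, and we assume that the nodes share them in advance.

The root stores all iterates. By (9), at every depth of the recursion the function in slot $i$ is a publicly known multiple of the original $f_i$ plus a quadratic known to the root. To aggregate over slots in $B(o,r)$, the root sends the point down the tree and receives partial sums. This takes at most $2r$ rounds and at most $l$ gradient calls per node.

**Proposition 4.** Let $k\ge1$ and $Z\ge\max\{1000,n,N,\kappa\}$, and put $P=2^{Ck^2}(\ln Z)^{Ck}$ for a sufficiently large absolute constant $C$. Task $\mathsf T(N,\kappa,Z)$ can be solved on $G$, with the answer delivered to every node, using at most
$$
P\Big(d+d^{1/k}\sqrt{\gamma\kappa/l}\Big)\ \text{ rounds}\quad\text{and}\quad P\big(l+\sqrt{l\kappa}\big)\ \text{ gradient calls per node.}
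$$

*Proof.* For $j=0,\dots,k$ let $r_j=\lceil(d+1)^{1-j/k}\rceil-1$. Then $r_0=d$, $r_k=0$, and
$$
r_j\le(d+1)^{1/k}(r_{j+1}+1).\tag{12}
$$
Put $s_0=N$, and $s_j=\min\{l|B(o,r_j)|,\lceil\kappa\rceil\}$ for $j\ge1$. The first $s_j$ slots lie in $B(o,r_j)$.

At level $j<k$, apply Lemma 3 with $s=s_j$ and $s'=s_{j+1}$. The accuracy parameter at level $j$ is $Z_j=Z^{26^j}$. The condition numbers are $\kappa_0=\kappa$ and $\kappa_j=O(s_j\ln Z_{j-1})$ for $j\ge1$.

At level $k$ all slots belong to the root, which runs SVRG without communication. For $s$ convex smooth terms whose average has condition number $\kappa_k$, SVRG reduces the expected residual by a factor $\theta$ in $O((s+\kappa_k)\ln(1/\theta))$ gradient calls [Johnson and Zhang, 2013]. By Markov's inequality, $\theta=Z_k^{-4}$ suffices for our task. Each task at level $k$ therefore costs $O(l\ln^2Z_k)$ gradient calls.

Let $n_j$ be the total number of aggregations at level $j<k$. It also bounds the number of tasks at level $j+1$. Since $s_1\le2\kappa$ and $s_{j+1}\le s_j$, Lemma 3 gives
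$$
n_0=O\Big((\ln Z_0)^3\sqrt{\kappa/s_1}\Big),\qquad n_j\le n_{j-1}\cdot O\Big((\ln Z_j)^3\sqrt{s_j/s_{j+1}}\Big).
$$
The ratios telescope. With $P_0=2^{O(k^2)}(\ln Z)^{3k}$ we get
$$
n_j\le P_0\sqrt{\frac{\kappa}{s_{j+1}}}\le P_0\left(1+\sqrt{\frac{\kappa}{l\,|B(o,r_{j+1})|}}\right).
$$
By (12) and the choice of $o$,
$$
r_jn_j\le P_0\Big(d+(d+1)^{1/k}\sqrt{\gamma\kappa/l}\Big).
$$
The total number of rounds, including the final broadcast, is at most $d+2\sum_{j<k}r_jn_j$. This proves the first bound.

Each node makes at most $l\sum_{j<k}n_j+O(n_{k-1}l\ln^2Z_k)$ gradient calls. Since $n_j\le P_0(1+\sqrt{\kappa/l})$, the second bound follows. ∎

**Remark 5 (inexact gradients).** Replace SVRG at level $k$ by (5). Then the accuracy guarantee and the number of rounds remain valid when every gradient has an arbitrary error of norm at most $\zeta=Z_k^{-4}LR$.

To see this, repeat the proof of Lemma 3, with success meaning success for all admissible errors. The reference run does not involve the errors. While the two runs agree, the solver receives gradients of the reference functions (9) with error at most $(2T^2+2)\zeta$. Since $L'R'\ge100T^2LR$, the ratio $\zeta/(LR)$ does not increase down the recursion. Where the recursion stops, Lemma 1 applies with $\|e^j\|\le\zeta/L$.

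## 5 Lower bounds

We consider *zero-respecting* methods, following the terminology of Carmon et al. [2020]. Here $x^0=0$, and each node has a set of known coordinates, initially empty. A node may choose any vector supported on this set and apply the gradient oracle, the proximal oracle or, if $\mu>0$, the dual oracle of its own functions. It then learns the support of the answer. The number of local operations is unlimited. In one round a node learns all coordinates known to its neighbors. Its output must be supported on the coordinates it knows.

This class contains the span methods of Scaman et al. [2017]. It also contains our method, because rounding preserves zeros.

**Theorem 6.** Let $G$ be any connected graph with $m\ge2$. Let $l\ge1$, $\kappa\ge4$, $0\le\mu\le L/\kappa$ and $\varepsilon\le LR^2/\kappa$. Put $\Lambda=\lceil\log_2(N\kappa)\rceil$. There is a distribution on $L$-smooth, $\mu$-strongly convex quadratics for which the following holds with probability at least $1/(32m^2)$ over an i.i.d. sample.

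Problem (1) has a solution of norm at most $R$, and every zero-respecting method needs
$$
\Omega\Big(d+\Lambda^{-2}\sqrt{\gamma\kappa/l}\Big)
$$
rounds before all nodes can output $\varepsilon$-solutions.

The proof distributes the links of Nesterov's chain [Nesterov, 2018] among the samples, as in [Arjevani and Shamir, 2015; Lee et al., 2017]. The difficulty is that different parts of $G$ may be slow at different distances. We handle this by interleaving links of all scales in one chain.

*Proof. Step 1: the term $d$.* On the real line take $f(x,\xi)=\frac L2x^2-\xi NLRx$, where $\xi$ is Bernoulli with mean $1/N$. With probability at least $1/e$, exactly one sample has $\xi=1$. Then $x^*=R$, and the point $0$ has residual $LR^2/2>\varepsilon$. Some node is at distance at least $d/2$ from that sample, so $d/2$ rounds are necessary.

Put $S=\sqrt{\kappa/l}$ and $\omega=(d+1)/\sqrt\gamma$. Since $(d+1)^2/m\le\gamma\le d+1$, we have $1\le\omega\le\sqrt m$. If $S<160\Lambda^2\omega$, the bound $d/2$ proves the theorem. From now on assume
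$$
S\ge160\Lambda^2\omega.\tag{13}
$$
It then suffices to prove the bound $\Omega(\sqrt\gamma S/\Lambda^2)$.

*Step 2: weighted chains.* Take weights $w_1,\dots,w_n\ge1$ and put $w_0=1$. Define
$$
W=\sum_{i=1}^nw_i,\qquad c_i=\min\{w_{i-1},w_i\},\qquad u_0=\frac R{\sqrt W},\qquad u_i=\frac{x_i}{\sqrt{w_i}}.
$$
For $\xi\in\{0,1\}^n$ let
$$
f(x,\xi)=\frac L{16}\sum_{i=1}^n\xi_ic_i(u_i-u_{i-1})^2+\frac\mu2\|x\|^2.
$$
Its Hessian has norm at most $L/2+\mu\le L$. The point with all $u_i=u_0$ has norm $R$ and value $\mu R^2/2$. Hence the empirical average has a minimizer of norm at most $R$.

A sample *holds link $i$* if $\xi_i=1$, and a node holds the links of its samples. Let $\hat p_i$ be the fraction of samples that hold link $i$, and put $V=\sum_i(\hat p_ic_i)^{-1}$. If $x_n=0$, the Cauchy–Schwarz inequality gives $\sum_i\hat p_ic_i(u_i-u_{i-1})^2\ge u_0^2/V$. Consequently, if
$$
WV\le\kappa/32,\tag{14}
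$$
then every point with $x_n=0$ has residual at least $2LR^2/\kappa-\mu R^2/2>\varepsilon$.

Suppose a node does not hold link $i$. Each of its functions is then the sum of a function of $x_1,\dots,x_{i-1}$ and a homogeneous quadratic in the remaining coordinates. Such a node can learn its first coordinate of index at least $i$ only from a neighbor.

By induction on time, if $v$ knows a coordinate of index at least $i$ at time $t$, then some holder $v'$ of link $i$ knows such a coordinate at time $t-\operatorname{dist}(v,v')$. Apply this for $i=n,n-1,\dots,1$. If coordinate $n$ is known after $t$ rounds, there are holders $v_i$ of the links $i$ such that
$$
t\ge\sum_{i<n}\operatorname{dist}(v_i,v_{i+1}).\tag{15}
$$

*Step 3: the case $\omega^2>m/(64\Lambda)$.* Take all weights equal to one and $n=\lfloor\sqrt{\kappa/(32N)}\rfloor$. A sample holds exactly the odd links with probability $1/(4N)$, exactly the even links with probability $1/(4N)$, and no links otherwise.

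Fix two nodes at distance $d$. Consider the event that there is exactly one odd sample, at the first node, and exactly one even sample, at the second. Its probability is
$$
l^2(4N)^{-2}\big(1-\tfrac1{2N}\big)^{N-2}\ge\frac1{32m^2}.
$$
On this event $WV=Nn^2$, so (14) holds. By (15), at least $(n-1)d$ rounds are necessary. By (13),
$$
\sqrt{\kappa/N}=\frac S{\sqrt m}>\frac S{8\sqrt\Lambda\,\omega}\ge20\Lambda^{3/2}.
$$
Hence $(n-1)d=\Omega(dS/(\sqrt\Lambda\,\omega))=\Omega(\sqrt\gamma S/\sqrt\Lambda)$, as required.

*Step 4: the case $\omega^2\le m/(64\Lambda)$.* Call a number $w\in\{1,2,4,\dots\}$ with $w<2\omega$ a *width*. There are at most $\Lambda$ widths. Put $Y=S/(20\Lambda)$. By (13), $Y\ge8\Lambda\omega$.

For each width $w$, create *gates* with labels $w,2w,\dots,\lfloor Y/w\rfloor w$. There are at most $2Y\le\sqrt\kappa$ gates in all. Order them by label, breaking ties arbitrarily. In this order, each gate of width $w$ contributes two consecutive coordinates of weight $w$.

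The link that enters the first coordinate of a gate is held by every sample. The link between its two coordinates is held with probability
$$
p=\frac1{2lw^2},
$$
independently across gates and samples. By holding a gate we mean holding this second link.

We have $Np\ge m/(8\omega^2)\ge8\Lambda$. By Chernoff's inequality, the empirical frequency of a given gate is below $p/2$ with probability at most $e^{-\Lambda}$. With probability at least $3/4$, this happens for no gate. In that case
$$
W\le2\Lambda Y,\qquad V\le\sum_{\text{gates}}(1+4lw)\le5l\Lambda Y.
$$
Thus $WV\le\kappa/40$, and (14) holds.

By (2), each node $v$ has a radius $r_v\le d$ with $(r_v+1)^2\ge\gamma|B(v,r_v)|$. Let $w(v)$ be the least power of two that is at least $(r_v+1)/\sqrt\gamma$. It is a width, and
$$
\sqrt{|B(v,r_v)|}\le w(v)<2(r_v+1)/\sqrt\gamma.\tag{16}
$$
A given gate of width $w(v)$ is held somewhere in $B(v,r_v)$ with probability at most $1/2$. These events are independent across gates. So, except with probability $mY2^{-2\Lambda}\le1/4$, the following holds:

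$(*)$ For every node $v$, among any $2\Lambda$ consecutive gates of width $w(v)$, at least one is not held in $B(v,r_v)$.

With probability at least $1/2$, both (14) and $(*)$ hold. Take any sequence of holders as in (15), and start at the first gate, whose label is $1$.

Suppose the current gate has label $\theta\le Y/2$ and holder $v$. The next $2\Lambda$ gates of width $w(v)$ with labels above $\theta$ exist, because $2\Lambda w(v)\le Y/2$. By $(*)$, one of them has its holder outside $B(v,r_v)$. Move to that gate.

This move increases the label by at most $2\Lambda w(v)$. By (16) and the triangle inequality, the corresponding part of the sum (15) is at least $r_v+1>\sqrt\gamma\,w(v)/2$. Each unit of increase in the label therefore costs at least $\sqrt\gamma/(4\Lambda)$ rounds. Repeating until the label exceeds $Y/2$, we obtain
$$
t\ge\Big(\frac Y2-1\Big)\frac{\sqrt\gamma}{4\Lambda}=\Omega\Big(\frac{\sqrt\gamma\,S}{\Lambda^2}\Big).\qquad∎
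$$

## 6 Main Results

We now state the bounds for the four classes treated by Dvinskikh and Gasnikov [2019]. As in their paper, the smooth problems are posed on $\mathbb R^n$. The non-smooth problems are posed on a closed convex set $Q\ni x^0$, on which each $f_i$ is convex and $M$-Lipschitz. In the non-smooth strongly convex class, each $f_i$ is $\mu$-strongly convex on $Q$. The proximal oracle returns $\arg\min_{y\in Q}\{f_i(y)+\frac L2\|x-y\|^2\}$ for a chosen $L$.

**Table 1.** The four classes.

| | $\mu$-strongly convex, $L$-smooth | $L$-smooth | $\mu$-strongly convex, $M$-Lipschitz | $M$-Lipschitz |
|---|---|---|---|---|
| $\kappa$ | $L/\mu$ | $LR^2/\varepsilon$ | $M^2/(\mu\varepsilon)$ | $M^2R^2/\varepsilon^2$ |
| Oracle | gradient | gradient | proximal | proximal |

**Theorem 7.** Fix an integer $k\ge2$. Consider any class in Table 1, with $\kappa\ge1$, and any connected graph. There is a method that always delivers the same $\varepsilon$-solution to all nodes and has the following costs.

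1. For every list of functions, randomly placed, with probability at least $1-\beta$ it uses
$$
\tilde O\Big(d+d^{1/k}\sqrt{\gamma\kappa/l}\Big)\ \text{ rounds}\quad\text{and}\quad\tilde O\big(l+\sqrt{l\kappa}\big)\ \text{ oracle calls per node.}
$$
2. For every placement it uses $\tilde O(\sqrt{\chi\kappa})$ rounds and $\tilde O(l\sqrt\kappa)$ oracle calls per node.

*Proof.* For the first class, apply Proposition 4 with
$$
Z=\max\{1000,\,n,\,N,\,\kappa,\,1/\beta,\,LR^2/\varepsilon\}.
$$
Use one more aggregation to test whether the output satisfies $\|\nabla f(x)\|^2\le2\mu\varepsilon$. This inequality certifies an $\varepsilon$-solution. It holds with probability at least $1-\beta$, since on success $\|\nabla f(x)\|^2\le L^2R^2/Z^2\le\mu\varepsilon$.

If the test fails, run (5) on $f$ from $x^0$. This takes $O(\sqrt\kappa\ln Z)$ aggregations of at most $2d$ rounds each. Part 2 follows from $k\ge2$, $\gamma\le d+1$ and $d=O(\sqrt\chi\ln m)$.

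For the second class, add $\frac{\varepsilon}{2R^2}\|x-x^0\|^2$ to every function. The new minimizer is within $R$ of $x^0$, and the condition number is $1+LR^2/\varepsilon$. An $\varepsilon$-solution of the new problem is a $2\varepsilon$-solution of the original one.

For the non-smooth classes, put $L=M^2/\varepsilon$ and replace $f_i$ by
$$
\tilde f_i(x)=\min_{y\in Q}\Big\{f_i(y)+\frac L2\|x-y\|^2\Big\}.
$$
This function is convex and $L$-smooth on $\mathbb R^n$, and its gradient costs one proximal call. Let $\Pi$ be the projection onto $Q$. Since $\|\Pi x-y\|\le\|x-y\|$ for $y\in Q$,
$$
\tilde f_i\le f_i\ \text{ on }Q,\qquad f_i(\Pi x)\le\tilde f_i(x)+\varepsilon/2\ \text{ on }\mathbb R^n.\tag{17}
$$

In the third class, $\tilde f_i$ is $\tilde\mu$-strongly convex with $\tilde\mu=\mu L/(\mu+L)$. The condition number is thus $1+M^2/(\mu\varepsilon)$. Also $\|\nabla\tilde f_i(x^0)\|\le2M$, so the new minimizer is within $2M/\tilde\mu$ of $x^0$.

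In the fourth class, add the same quadratic as in the second. The condition number is $1+M^2R^2/\varepsilon^2$. By (17), the new minimizer is within $\sqrt2R$ of $x^0$.

In both cases, (17) shows that the projection of an $\varepsilon$-solution of the new problem is a $2\varepsilon$-solution of the original one. All these transformations act on each function separately, so they preserve random placement. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

Theorem 6 applies to the first two classes, with $\mu=L/\kappa$ and $\mu=0$ respectively. For $\beta<1/(32m^2)$, it shows that the number of rounds in part 1 is optimal among zero-respecting methods on every graph, up to $d^{1/k}$ and logarithmic factors.

Table 2 compares the bounds in the standard case $l=1$. On a path or a cycle, $\gamma=\Theta(m)$. On a square grid, a ball of radius $r\le d$ around a corner contains at least $(r+1)^2/4$ nodes, so $\gamma\le4$.

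**Table 2.** Communication rounds for smooth problems with $l=1$, up to logarithmic factors. Here $\delta>0$ is any fixed number. Both upper bounds use $\tilde O(\sqrt\kappa)$ gradients per node.

| Network | Dvinskikh and Gasnikov [2019] | Theorem 7, random placement | Lower bound, Theorem 6 |
|---|---|---|---|
| Any graph | $\sqrt{\chi\kappa}$ | $d+d^\delta\sqrt{\gamma\kappa}$ | $d+\sqrt{\gamma\kappa}$ |
| Path or cycle | $m\sqrt\kappa$ | $m+m^{1/2+\delta}\sqrt\kappa$ | $m+\sqrt{m\kappa}$ |
| Square grid | $\sqrt{m\kappa}$ | $\sqrt m+m^\delta\sqrt\kappa$ | $\sqrt m+\sqrt\kappa$ |

For example, on a square grid with $\kappa=m$, the number of rounds falls from about $m$ to about $m^{1/2+\delta}$.

## 7 Discussion

We close with the limits of these results.

- By Remark 5, the round bound (3) holds with high probability for any oracle from which a node can compute gradients or proximal points to a prescribed accuracy and confidence. This includes stochastic gradients and subgradients. The required accuracy is high, so we do not preserve the oracle counts of Dvinskikh and Gasnikov for stochastic, subgradient or dual oracles.

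- The factor $d^{1/k}$ comes from using only $k$ radii, and each additional level costs further logarithms. We do not know whether a polylogarithmic gap is attainable on all graphs. We also do not know whether the factor $\ln n$, which comes from rounding, can be removed.

- The method communicates only along edges, but it uses a rooted spanning tree and shared random tables. A version based only on gossip, or one for time-varying graphs, remains open.

- Theorem 6 covers smooth problems and zero-respecting methods. Its hard event has constant probability except in Step 3. We make no optimality claim for the non-smooth classes.

## References

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Bansal, N. and Gupta, A. (2019). Potential-function proofs for gradient methods. *Theory of Computing*, 15.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.

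Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Chung, F., Faber, V., and Manteuffel, T. (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM Journal on Discrete Mathematics*, 7.

Dvinskikh, D. and Gasnikov, A. (2019). Decentralized and parallel primal and dual accelerated methods for stochastic convex programming problems. arXiv:1904.09015.

Gorbunov, E., Dvinskikh, D., and Gasnikov, A. (2019). Optimal decentralized distributed algorithms for stochastic convex optimization. arXiv:1911.07363.

Hendrikx, H., Bach, F., and Massoulié, L. (2021). An optimal algorithm for decentralized finite-sum optimization. *SIAM Journal on Optimization*, 31.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. (2020). Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.

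Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2025). Reusing samples in variance reduction. arXiv preprint.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Kluger, N., Attia, A., and Koren, T. (2026). Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

Kovalev, D., Salim, A., and Richtárik, P. (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*.

Lee, J. D., Lin, Q., Ma, T., and Yang, T. (2017). Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 18.

Li, H., Lin, Z., and Fang, Y. (2022). Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. *JMLR*, 23.

Lin, H., Mairal, J., and Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.

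Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

Richards, D. and Rebeschini, P. (2019). Optimal statistical rates for decentralised non-parametric regression with linear speed-up. *NeurIPS*.

Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2018). Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*.

Shamir, O. (2016). Without-replacement sampling for stochastic gradient methods. *NeurIPS*.

Shamir, O., Srebro, N., and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

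Sun, M. and Yuan, K. (2026). Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496.

Takezawa, Y., Koloskova, A., and Stich, S. U. (2026). Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

Tian, Y., Scutari, G., Cao, T., and Gasnikov, A. (2022). Acceleration in distributed optimization under similarity. *AISTATS*.

Wang, J., Wang, W., and Srebro, N. (2017). Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*.
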